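# Exact Convergence Rates for the Non-Preemptive Multi-Server Multi-Level Markovian Priority Queue with a Common Service Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly the joint queue-length distribution of the non-preemptive M/M/$c$ priority queue approaches equilibrium, for any number of levels, a common service rate and total traffic intensity $r<1$. The $L^2$ relaxation rate is expressed in closed form through the level intensities and the spectral gap of the ordinary M/M/$c$ queue. For the untruncated fixed-point iteration of Zuk and Kirszenblat, we find the exact $L^2$ spectral gap. We also find, asymptotically as a probability threshold tends to zero, the number of steps from the empty queue after which every probability above the threshold has a given relative accuracy. By both measures, priorities slow the iteration exactly when the lowest level carries less than a fraction $1-r$ of the traffic. The slow-down factor is below four for any number of levels, and the constant four cannot be improved.

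*MSC:* Primary 60K25; secondary 90B22, 60J10, 60J27.

## 1. Introduction

This paper asks whether assigning priorities changes the speed at which a Markovian queue reaches equilibrium. The question comes from Zuk and Kirszenblat [17], who compute the joint probability mass function (PMF) of the multi-level priority queue in two ways: from a closed-form probability generating function (PGF), and by a fixed-point iteration (FPI) of the balance equations. They compare the two through the relative error of all probabilities above a threshold, and report that the FPI slows down in heavy traffic. Its rate of convergence is not determined there. On the task of identifying a spectral gap, Ignatiouk-Robert and Tibi [6] remark that '*except for some very particular processes, this is an extremely difficult problem*'.

Convergence without priorities is well understood. The spectral gap of the M/M/$c$ queue was studied by Karlin and McGregor [7], van Doorn [15], Zeifman [16], and Gamarnik and Goldberg [4]. Nguyen, Varma and Maguluri [11] give finite-time bounds in chi-square distance. These works rely on reversibility or on birth-death structure, and the priority queue has neither. For Jackson networks there are bounds on the spectral gap [10], and formulas for the essential spectral radius under conditions on the routing [6]. For two preemptive priority levels, Selen and Fralix [14] compute transforms of the transition functions. We know of no earlier determination of the $L^2$ rate of a priority queue, even with two levels.

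One might expect priorities to be irrelevant. They do not affect the total queue length, and a standard coupling bounds the absolute error of the FPI in terms of that total alone. For non-reversible chains, however, such bounds need not control $L^2$ convergence [8]. We show that the rates for relative error do depend on how the traffic is divided, and we compute them. The dependence begins where the intensity of all levels but the lowest exceeds $r^2$. This boundary is already known to separate geometric from non-geometric low-priority tails [1, 9]. Our method combines coefficient inequalities for the PGF of [17] with a splitting of paths at the times when the upper levels empty. Splitting at the last such times was used for stationary fluid networks by Dębicki, Dieker and Rolski [2].

We consider $c$ exponential servers of rate $\mu$ and $K\ge2$ levels, level 1 having the highest priority. Level $k$ has Poisson arrivals of rate $\lambda_k>0$. We write
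$$r_k=\frac{\lambda_k}{c\mu},\qquad \sigma_k=r_1+\dots+r_k,\qquad r=\sigma_K<1,\qquad \beta_k=r-\sigma_k,$$
with $\sigma_0=0$ and $r_0=1$. These assumptions hold throughout. The unit vectors are $e_k$, and $|n|$ is the sum of the coordinates of $n$.

Section 2 describes the FPI and states the results. Section 3 extracts an inequality from the PGF, and Section 4 uses it to bound transition probabilities. The relaxation rate is derived in Section 5 and the iteration count in Section 6. Section 7 compares both with their values without priorities, and Section 8 concludes. Three technical derivations are given in the Appendices.

## 2. Fixed-Point Iteration

The FPI is the forward equation of a Markov chain on $\mathbb N_0^K$. At each step a letter $j\in\{0,1,\dots,K\}$ is drawn with probability $r_j/(1+r)$. A letter $j\ge1$ adds a client to level $j$. The letter 0 is a service: it removes a client from the first non-empty level, if there is one.

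Let $M$ be the transition matrix. Its stationary law $P$ is the wait-conditional joint PMF of [17]. Under $P$ the total $|n|$ is geometric, and $P(0)=1-r$. After $t$ steps from the empty queue, the iterate is
$$P_t(n)=M^t(0,n).$$
The algorithm in [17] also truncates each level at $N_{\max}$. For $t\le N_{\max}$ its iterate is a scalar multiple of $P_t$. We study the untruncated iteration only.

Merging consecutive levels gives a chain of the same kind with fewer levels. In particular, $|n|$ is a reflected random walk. The usual coupling argument (see [12]) then gives
$$\sum_n|P_t(n)-P(n)|\le2(1+\sqrt r)\left(\frac{2\sqrt r}{1+r}\right)^t. \tag{1}$$
Indeed, a stationary copy driven by the same letters agrees with our chain from the time it first empties. Until then, each step multiplies the mean of $r^{-|n|/2}$ by $2\sqrt r/(1+r)$. The bound (1) does not involve the individual $r_k$.

### 2.1. Summary of Results

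For $0<\sigma<r$, put
$$h(\sigma)=\sigma^{1/4}+\sigma^{3/4}+\sqrt{(r-\sigma)(1+r-2\sqrt\sigma)},$$
and let
$$\Lambda=\max\{2\sqrt r,\ h(\sigma_1),\dots,h(\sigma_{K-1})\}. \tag{2}$$
We write $L^2_0$ for the square-integrable functions of mean zero under the stationary law. The norm of $M^t$ on $L_0^2$ is the worst-case factor, over initial laws, by which $t$ iterations reduce the root-mean-square relative error under $P$.

The state of the continuous-time queue consists of the number of busy servers and the vector of queue lengths. If $\mathcal L$ is its generator, its relaxation rate is
$$\gamma=-\lim_{t\to\infty}t^{-1}\ln\|e^{t\mathcal L}\|_{L^2_0}.$$
Let $\gamma_c$ be the same quantity for the ordinary M/M/$c$ queue with intensity $r$. It is known that $\gamma_c\le c\mu(1-\sqrt r)^2$, with equality if $r\ge(1-1/c)^2$; see [7, 15, 16] and the account in [4, Section 1].

**Theorem 1.** *The spectral radius of $M$ on $L^2_0(P)$ is $\Lambda/(1+r)$. For every $c\ge1$,*
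$$\gamma=\min\{\gamma_c,\ c\mu(1+r-\Lambda)\}.$$
*In particular, $\gamma=c\mu(1+r-\Lambda)$ when $r\ge(1-1/c)^2$.*

The second result concerns the kind of error measured in [17], namely
$$\mathrm{Err}_t=\max\left\{\left|\frac{P_t(n)}{P(n)}-1\right| : P(n)\ge P_{\min}\right\}.$$
For $\sigma<r$ and $r\le q\le\sqrt\sigma$, define
$$\varphi(\sigma,q)=\Big(q-\frac\sigma q\Big)\ln q+B\ln\frac B{r-\sigma},\qquad B=1+r-q-\frac\sigma q .$$
Put $J_0=(1-r)\ln(1/r)$ and
$$J=\min\Big(\{J_0\}\cup\{\varphi(\sigma_k,q): 1\le k<K,\ r\le q\le\sqrt{\sigma_k}\}\Big). \tag{3}$$

**Theorem 2.** *Fix $r_1,\dots,r_K$ and $\delta,\eta\in(0,1)$, and let*
$$t_*=\frac{1+r}{J}\,\ln\frac1{P_{\min}}.$$
*If $P_{\min}$ is sufficiently small, then $\mathrm{Err}_t\le\eta$ for all $t\ge(1+\delta)t_*$, and $\mathrm{Err}_t\ge1-\eta$ for all $t\le(1-\delta)t_*$.*

With a single level, the constants in these theorems would be $2\sqrt r$ and $J_0$. The cost of priorities is therefore measured by
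$$R_1=\frac{(1-\sqrt r)^2}{1+r-\Lambda},\qquad R_2=\frac{J_0}{J}.$$

**Theorem 3.** *If $r_K\ge r(1-r)$, then $R_1=R_2=1$. Otherwise both ratios lie strictly between 1 and 4. For any $K\ge 2$, both tend to 4 when $r=1-\varepsilon$, $r_K=\varepsilon^{3/2}$ and $\varepsilon\to0$.*

## 3. Probability Generating Function

Let $x_k$ mark level $k$. For $0\le k\le K$, set
$$u_k=1+r-\sum_{j>k}r_jx_j,\qquad b_k=\frac{2}{u_k+\sqrt{u_k^2-4\sigma_k}},\qquad w_k=\sigma_kb_k .$$
Then $w_0=0$ and $w_K=r$. The formula of [17, Section 4.2], in the present indexing, is
$$\sum_nP(n)x_1^{n_1}\cdots x_K^{n_K}=(1-r)\prod_{k=1}^KF_k,\qquad F_k=\frac{1-x_kw_{k-1}}{1-x_kw_k}. \tag{4}$$
Appendix A shows that $b_k$ and $w_k$ have non-negative Taylor coefficients, and that
$$F_k=1+\frac{r_kx_kb_{k-1}}{1-w_kb_{k-1}}. \tag{5}$$

Let
$$S_k=\{n\in\mathbb N_0^K:n_1=\dots=n_{k-1}=0\}.$$
Here and below, $C$ denotes a constant that depends only on $r_1,\dots,r_K$ and may change between occurrences. The following consequence of (4) and (5) is also proved in Appendix A. Its uniformity in $n$ is essential for what follows.

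**Lemma 1.** *For all $n\in S_k$ and all integers $a\ge0$,*
$$P(n+ae_k)\le\begin{cases}C(a+1)\,\sigma_k^{a/2}\,P(n),&k<K,\\ r^aP(n),&k=K.\end{cases}$$

## 4. Path Estimates

We write $E(t)=\exp\{C(1+t)^{2/3}\}$. This notation absorbs polynomial factors, as well as products of boundedly many factors of the same form. We use the convention $0^0=1$.

### 4.1. Adding Clients

Fix a level $k$. For $x>0$, put $\xi=\min(x,\sigma_{k-1}^{-1/2})$, with $\xi=x$ if $k=1$, and define
$$\theta_k(x)=\frac1\xi+\sigma_{k-1}\xi+r_kx=\begin{cases}\sigma_kx+1/x,&\xi=x,\\ 2\sqrt{\sigma_{k-1}}+r_kx,&\xi<x.\end{cases}$$
This choice of $\xi$ minimizes $1/\xi+\sigma_{k-1}\xi$ over $(0,x]$. The function $\theta_k$ is convex and continuously differentiable, with minimum $2\sqrt{\sigma_k}$ at $\sigma_k^{-1/2}$. We also put
$$\Delta_k(x)=x\theta_k'(x)=\sigma_{k-1}\xi+r_kx-1/\xi .$$

For $k<K$, consider the compact arc
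$$\Gamma_k=\{(x,y):x\ge\sigma_k^{-1/2},\ y\ge0,\ \theta_k(x)+\beta_ky=1+r\}.$$
Its left endpoint is $(\sigma_k^{-1/2},y_k^*)$, where
$$y_k^*=\frac{1+r-2\sqrt{\sigma_k}}{\beta_k}.$$
Along the arc, $\Delta_k(x)$ increases strictly from 0 and $\beta_ky$ decreases strictly to 0. Hence the vector $(\Delta_k(x),\beta_ky)$ takes each direction in the closed quadrant exactly once, and the point depends continuously on the direction. For $k=K$, let $\Gamma_K$ be the single point $(x,0)$ with $x>r^{-1/2}$ and $\theta_K(x)=1+r$.

For an integer vector $d$ with $d_j\ge0$ for $j>k$, write
$$\ell=\sum_{j>k}d_j,\qquad D=\prod_{j>k,\ d_j>0}\left(\frac{r_j\ell}{\beta_kd_j}\right)^{d_j}.$$
The inequality $\ln z\le z-1$ gives $D\le1$. The next lemma is proved in Appendix B.

**Lemma 2.** *Let $n,d\in S_k$ with $d\neq0$. Let $(x,y)$ be the point of $\Gamma_k$ at which $(\Delta_k(x),\beta_ky)$ is proportional to $(d_k,\ell)$. Then*
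$$\frac{P(n+d)}{P(n)}\ge\frac{D\,x^{-d_k}y^{-\ell}}{E(|d|)}.$$

For $d=0$ this inequality holds trivially at every point of $\Gamma_k$.

### 4.2. Segments

A *$k$-segment* is a path with both endpoints in $S_k$, in which every service removes a client from one of the levels $1,\dots,k$. Let $W$ be the total probability of the $k$-segments of length $t$ from $n$ to $m$. Suppose $W>0$ and put $d=m-n$. Then $d_j\ge0$ for $j>k$, and $\sum_j|d_j|\le t$.

For all $x>0$ and $y\ge0$, with $y>0$ if $\ell>0$, we claim that
$$(1+r)^tW\le(\theta_k(x)+\beta_ky)^t\,D\,x^{-d_k}y^{-\ell}. \tag{6}$$
To see this, attach a weight to each letter:

- $1/\xi$ to the letter 0;
- $\xi$ to the letters $1,\dots,k-1$;
- $x$ to the letter $k$;
- $y\beta_kd_j/(r_j\ell)$ to a letter $j>k$, or zero if $d_j=0$.

In a $k$-segment, arrivals to levels $1,\dots,k-1$ are matched by equally many services, and their weights cancel. Every other service removes a level-$k$ client and has weight $1/\xi\ge1/x$. So the product of the weights is at least $x^{d_k}y^\ell/D$. Its expectation over $t$ independent letters is at most $[(\theta_k(x)+\beta_ky)/(1+r)]^t$. Markov's inequality gives (6).

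Suppose first that $d_k\ge0$. For $0<\alpha\le1$, define
$$Z(\alpha)=\max_{1\le k\le K}\ \max_{(x,y)\in\Gamma_k}\big[\theta_k(x^\alpha)+\beta_ky^\alpha\big].$$
Take $(x,y)$ from Lemma 2 and apply (6) at $(x^\alpha,y^\alpha)$. Since $D\le D^\alpha$, we obtain
$$(1+r)^tW\le E(t)\,Z(\alpha)^t\left(\frac{P(m)}{P(n)}\right)^{\alpha}. \tag{7}$$
Appendix C establishes that
$$Z(\tfrac12)\le\Lambda,\qquad Z(1-\varepsilon)\le1+r-\varepsilon J+o(\varepsilon)\quad(\varepsilon\downarrow0). \tag{8}$$

Suppose next that $d_k=-a<0$. If $k<K$, apply Lemma 1 between $n$ and $n-ae_k$. Then apply Lemma 2 between $n-ae_k$ and $m$; the relevant point is the left endpoint of $\Gamma_k$. This gives
$$P(m)/P(n)\ge D\,\sigma_k^{-a/2}(y_k^*)^{-\ell}/E(t).$$
On the other hand, (6) at $(\sigma_k^{-1/4},\sqrt{y_k^*})$ reads
$$(1+r)^tW\le h(\sigma_k)^t\,D\,\sigma_k^{-a/4}(y_k^*)^{-\ell/2}.$$
If $k=K$, Lemma 1 gives $P(m)/P(n)\ge r^{-a}$, while (6) at $x=r^{-1/2}$ gives $(1+r)^tW\le(2\sqrt r)^tr^{-a/2}$.

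Together with (7) and (8), these bounds show that, for either sign of $d_k$,
$$(1+r)^tW\le E(t)\,\Lambda^t\left(\frac{P(m)}{P(n)}\right)^{1/2}. \tag{9}$$

### 4.3. Complete Paths

Let $Q(n,m)=M(n,m)\mathbf 1_{\{m\ne0\}}$. Consider a path counted by $Q^t(n,m)$. Each of its services removes a client.

Let $j$ be the largest index for which the path visits $S_j$. For $k\le j$, let $t_k$ and $t_k'$ be the times of its first and last visits to $S_k$. Then
$$0=t_1\le\dots\le t_j\le t'_j\le\dots\le t'_1=t .$$
A service performed outside $S_{k+1}$ removes a client of level at most $k$. Also, $S_{k+1}$ can be left only through an arrival. It follows that, for $k<j$, the pieces $[t_k,t_{k+1}]$ and $[t'_{k+1},t'_k]$ are $k$-segments. The piece $[t_j,t_j']$ is a $j$-segment.

There are at most $2K-1$ pieces. The number of choices for the cutting times and states is bounded by a polynomial in $t$, uniformly in $n$. When (9) is applied to each piece, the ratios of stationary probabilities telescope. Hence, for all $n$ and $m$,
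$$(1+r)^tQ^t(n,m)\le E(t)\,\Lambda^t\left(\frac{P(m)}{P(n)}\right)^{1/2}. \tag{10}$$

If $n=0$, then $j=K$ and $t_K=0$. In this case every $k$-segment in the splitting starts with level $k$ empty, so it has $d_k\ge0$. We may then use (7) on every piece, and obtain
$$(1+r)^tQ^t(0,m)\le E(t)\,Z(\alpha)^tP(m)^\alpha,\qquad0<\alpha\le1. \tag{11}$$

## 5. Relaxation Rate

We now prove Theorem 1. The spectral radius of an operator on $L^2$ is denoted by $\rho(\cdot)$. We first show that $\rho(Q)=\Lambda/(1+r)$.

### 5.1. Upper Bound

The operator $Q^t$ on $L^2(P)$ is unitarily equivalent to the matrix
$$Q^t(n,m)\sqrt{P(n)/P(m)} \tag{12}$$
on the unweighted sequence space. Each row and column has at most $(2t+1)^K$ non-zero entries. The norm therefore lies between the supremum of the entries and $(2t+1)^K$ times that supremum. By (10), $\rho(Q)\le\Lambda/(1+r)$.

### 5.2. Lower Bound

Let $\mathcal H\subset L^2(P)$ be the subspace of functions of $|n|$. It is invariant under $Q$ and $M$. In an orthonormal basis of $\mathcal H$ indexed by $|n|$, the matrix of $Q$ has a zero column at 0. The rest, on $|n|\ge1$, is tridiagonal with zero diagonal and off-diagonal entries $\sqrt r/(1+r)$. Thus
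$$\rho(Q)\ge\rho(Q|_{\mathcal H})=\frac{2\sqrt r}{1+r}.$$

Appendix C shows that $h(\sigma)\le2\sqrt r$ for $\sigma\le r^2$. It remains to prove that $\rho(Q)\ge h(\sigma)/(1+r)$ when $\sigma=\sigma_k\in(r^2,r)$.

Merge the levels $1,\dots,k$ into one level and the remaining levels into another. This restricts $Q$ to an invariant subspace. We may therefore assume that there are two levels, with intensities $\sigma$ and $\beta=r-\sigma$. Write $y^*=(1+r-2\sqrt\sigma)/\beta$.

By (4),
$$\sum_NP(i,N)x_2^N=(1-r)F_2\,w_1^i .$$
At $x_2=y^*$ we have $w_1=\sqrt\sigma$ and $w_2b_1=r/\sqrt\sigma<1$. By (5), these series converge there. Consequently, for integers $a,\ell\ge0$,
$$\sum_NP(1+a,N)(y^*)^N=\sigma^{a/2}\sum_NP(1,N)(y^*)^N\ge\sigma^{a/2}(y^*)^\ell\sum_NP(1,N+\ell)(y^*)^N .$$
Some $N$ must therefore satisfy
$$P(1+a,N)\ge\sigma^{a/2}(y^*)^\ell\,P(1,N+\ell). \tag{13}$$

For large $t$, choose integers $(v_0,v_1,v_2)$ with sum $t$ that lie within a bounded distance of
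$$\frac{t}{h(\sigma)}\big(\sigma^{1/4},\ \sigma^{3/4},\ \beta\sqrt{y^*}\big).$$
Put $a=v_0-v_1>0$ and $\ell=v_2$. Consider the words with $v_j$ copies of the letter $j$.

We use the rotation argument of [3]. Rotate such a word so that it ends where the running excess of 0s over 1s is largest. In the rotated word, this excess is at most $a$ on every prefix. So at least a fraction $1/t$ of the words lead from $(1+a,N)$ to $(1,N+\ell)$ without emptying level 1. Stirling's formula gives
$$Q^t\big((1+a,N),(1,N+\ell)\big)\ge t^{-C}\left(\frac{h(\sigma)}{1+r}\right)^t\sigma^{-a/4}(y^*)^{-\ell/2}.$$
By (13), the corresponding entry of (12) is at least $t^{-C}[h(\sigma)/(1+r)]^t$. This proves $\rho(Q)=\Lambda/(1+r)$.

### 5.3. The Iteration and the Multi-Server Queue

A bounded operator with a closed invariant subspace is block triangular. Its spectral radius is the larger of its spectral radii on the subspace and on the quotient.

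The operator $M-Q$ sends a function $\psi$ to $\psi(0)M(\cdot,0)$, which lies in $\mathcal H$. Hence $M$ and $Q$ induce the same operator $A$ on $L^2(P)/\mathcal H$. Since $\mathcal H$ contains the constants, this quotient is also $L^2_0/(\mathcal H\cap L^2_0)$.

On $\mathcal H\cap L_0^2$, the operator $M$ is that of the uniformized M/M/1 queue, with spectrum $[-2\sqrt r,2\sqrt r]/(1+r)$ [7]. Therefore
$$\rho(M|_{L^2_0})=\max\left\{\frac{2\sqrt r}{1+r},\ \rho(A)\right\}=\rho(Q)=\frac\Lambda{1+r}.$$

For the continuous-time queue, take the invariant subspace of functions of the number of clients in the system. The relaxation rate on it is $\gamma_c$. This subspace contains every function supported on states with no waiting clients.

On the states with waiting clients, $\mathcal L$ agrees with $c\mu(1+r)(M-I)$. On the states with all servers busy, the stationary law is proportional to $P$. The quotient can thus be identified with $L^2(P)/\mathcal H$, and $\mathcal L$ induces $c\mu(1+r)(A-I)$ on it. If $\gamma_A$ is the decay rate of the induced semigroup, then
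$$\gamma=\min\{\gamma_c,\gamma_A\}.$$

By the same reasoning, the semigroup generated by $c\mu(1+r)(Q-I)$ decays at rate $\min\{c\mu(1-\sqrt r)^2,\gamma_A\}$. The operator $Q$ preserves positivity, so $\rho(Q)$ belongs to its spectrum [13, Chapter V]. The spectral mapping theorem now yields
$$\min\{c\mu(1-\sqrt r)^2,\gamma_A\}=c\mu(1+r-\Lambda).$$
Since $\gamma_c\le c\mu(1-\sqrt r)^2$, Theorem 1 follows. ∎

## 6. Iteration Count

We turn to Theorem 2. Decomposition at the last visit to 0 gives
$$P_t(n)=\sum_{s=0}^tP_{t-s}(0)\,Q^s(0,n),\qquad P(n)=(1-r)\sum_{s=0}^\infty Q^s(0,n). \tag{14}$$

### 6.1. Sufficiency

By (1), there is an $L$ such that $|P_i(0)/(1-r)-1|\le\eta/2$ for all $i\ge L$. Then (14) gives
$$\left|\frac{P_t(n)}{P(n)}-1\right|\le\frac\eta2+\sum_{s>t-L}\frac{Q^s(0,n)}{P(n)}. \tag{15}$$

By (8), we can fix $\varepsilon>0$ so small that
$$Z(1-\varepsilon)\le(1+r)e^{-\kappa},\qquad\text{where }\kappa=\frac{\varepsilon J}{(1+r)(1+\delta/2)}.$$
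Apply (11) with $\alpha=1-\varepsilon$. Whenever $P(n)\ge P_{\min}$, it gives
$$\frac{Q^s(0,n)}{P(n)}\le E(s)\,e^{-\kappa s}P_{\min}^{-\varepsilon}=E(s)\,e^{-\kappa[s-(1+\delta/2)t_*]} .$$
The sum of the right side over $s>(1+\delta)t_*-L$ tends to zero as $t_*\to\infty$. With (15), this proves the first assertion.

### 6.2. Necessity

We choose a merged model according to where the minimum (3) is attained, and mark its quantities with bars.

- If $J=\varphi(\sigma_k,q)$, merge to two levels with intensities $\sigma=\sigma_k$ and $\beta=\beta_k$. Put $x=1/q$ and $y=B/\beta$. The function $q+\sigma/q$ decreases on $[r,\sqrt\sigma]$, so $y\ge1/r\ge x$.
- If $J=J_0$, merge to one level. Take $\sigma=r$ and $x=1/r$, and omit all terms for the second level.

In either case,
$$J=(\sigma x-1/x)\ln x+\beta y\ln y .$$
Let
$$T=\frac{(1-\delta/2)\,t_*}{1+r},\qquad d=\big(\lfloor T(\sigma x-1/x)\rfloor,\ \lfloor T\beta y\rfloor\big).$$
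With two levels, the point assigned to $d$ in Lemma 2 tends to $(x,y)$ as $T\to\infty$. That lemma with $n=0$, or the geometric law in the one-level case, gives
$$\bar P(d)\ge e^{-TJ-o(T)}. \tag{16}$$

Next take $\alpha=1+\varepsilon$, and attach the weights $x^{-\alpha},x^\alpha,y^\alpha$ to the letters $0,1,2$. Because $y\ge x$, the product of the weights along any path counted by $\bar Q^s(0,d)$ is at least $(x^{d_1}y^{d_2})^\alpha$. Markov's inequality yields
$$\bar Q^s(0,d)\le\left(\frac{x^{-\alpha}+\sigma x^\alpha+\beta y^\alpha}{1+r}\right)^se^{-\alpha TJ+O(1)}.$$
The numerator equals $1+r+\varepsilon J+O(\varepsilon^2)$.

Fix $\varepsilon>0$ sufficiently small, and use $\bar P_t(d)\le\sum_{s\le t}\bar Q^s(0,d)$ from (14). We find $\kappa'>0$ such that, for large $t_*$,
$$\bar P_t(d)\le e^{-TJ-\kappa't_*}\qquad\text{for all }t\le(1-\delta)t_*. \tag{17}$$

At most $(|d|+1)^K$ states of the original model merge to $d$. Let $n$ be the most probable of them under $P$. By (16),
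$$P(n)\ge e^{-TJ-o(T)}=P_{\min}^{\,1-\delta/2+o(1)}\ge P_{\min}.$$
Since $P_t(n)\le\bar P_t(d)$, (17) shows that $P_t(n)/P(n)\to0$ uniformly for $t\le(1-\delta)t_*$. This completes the proof of Theorem 2. ∎

## 7. Cost of Priorities

This section proves Theorem 3. Note that $r_K\ge r(1-r)$ is equivalent to $\sigma_{K-1}\le r^2$.

### 7.1. Threshold

If $\sigma_{K-1}\le r^2$, then $\Lambda=2\sqrt r$ by Appendix C. Each range of $q$ in (3) is empty or equals $\{r\}$, and $\varphi(\sigma,r)=J_0$. Hence $R_1=R_2=1$.

Now let $\sigma=\sigma_{K-1}>r^2$, $\beta=r_K$ and $y^*=y^*_{K-1}$. Then
$$y^*-\frac1r=\frac{(r-\sqrt\sigma)^2}{r\beta}>0 .$$
Also $\sigma^{-1/4}<r^{-1/2}<\sigma^{-1/2}$, and $\sigma z+1/z$ decreases for $z\le\sigma^{-1/2}$. Therefore
$$h(\sigma)=\sigma^{3/4}+\sigma^{1/4}+\beta\sqrt{y^*}>\frac\sigma{\sqrt r}+\sqrt r+\frac\beta{\sqrt r}=2\sqrt r,$$
so $R_1>1$. Moreover,
$$\frac{\partial\varphi}{\partial q}=\Big(1+\frac\sigma{q^2}\Big)\ln q+\Big(\frac\sigma{q^2}-1\Big)\ln\frac B\beta .$$
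At $q=r$ we have $B/\beta=1/r$, and the derivative equals $2\ln r<0$. Thus $J<J_0$, so $R_2>1$.

### 7.2. Worst Case

For $0<\sigma<r$, put $\beta=r-\sigma$, $g=(1-\sqrt\sigma)^2$ and $z=\sigma^{1/4}$. Then
$$1+r-h(\sigma)=\Big[\beta+g-\sqrt{\beta(\beta+g)}\Big]-\frac{gz}{(1+z)^2}. \tag{18}$$
The bracket exceeds $g/2$, and the subtracted term is at most $g/4$. Since $g>(1-\sqrt r)^2$, it follows that $R_1<4$.

For $R_2$, use the decreasing function $f$ of Appendix C. Every admissible $q$ is less than $(1+r)/2$, so $J>f((1+r)/2)$ by (C2). Writing $r=e^{-2\tau}$, we have
$$f\Big(\frac{1+r}2\Big)=2\sqrt r\,\cosh\tau\,\ln\cosh\tau,\qquad \frac{J_0}4=\sqrt r\,\tau\sinh\tau .$$
The function $2\ln\cosh\tau-\tau\tanh\tau$ vanishes at 0. Its derivative is $(\sinh\tau\cosh\tau-\tau)/\cosh^2\tau\ge0$. Hence $J>J_0/4$, so $R_2<4$.

Finally, let $r=1-\varepsilon$, $\sigma=\sigma_{K-1}$ and $\beta=\varepsilon^{3/2}$. As $\varepsilon\to0$,
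$$g\sim(1-\sqrt r)^2\sim\varepsilon^2/4,\qquad J_0\sim\varepsilon^2,\qquad g/\beta\to0 .$$
By (18), $1+r-h(\sigma)\sim g/4$. Also
$$\varphi(\sigma,\sqrt\sigma)=(\beta+g)\ln(1+g/\beta)\sim g .$$
Combined with the upper bounds just proved, these relations show that both ratios tend to 4. ∎

### 7.3. Numerical Values

The table evaluates (2) and (3) for two levels. A small lowest level already has a large effect at $r=0.9$.

| $r$ | $r_2$ | $R_1$ | $R_2$ |
|---|---|---|---|
| 0.9 | 0.09 or more | 1 | 1 |
| 0.9 | 0.01 | 2.89 | 2.87 |
| 0.99 | 0.001 | 3.26 | 3.26 |

## 8. Conclusions

For the stable Markovian priority queue with a common service rate, we have found the exact $L^2$ relaxation rate for any number of levels and servers. We have also found the sharp asymptotic iteration count of the untruncated FPI for relative accuracy. Each is determined by the worst of the $K-1$ ways of merging the levels into an upper and a lower group. Priorities slow the iteration precisely when $r_K<r(1-r)$, and always by a factor below four. These results concern exponential rates and leading asymptotics. The subexponential factors, which may depend on $K$, and the error caused by truncation are not determined here.

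## Appendix A. PGF Coefficients

Write $U\preceq V$ if $V-U$ has non-negative Taylor coefficients in $x_1,\dots,x_K$. Clearly $u_k^{-1}\succeq0$, and in particular $b_0=u_0^{-1}\succeq0$. For $k,i\ge1$, the ballot expansion of powers of the Catalan series gives
$$w_k^i=\sum_{\substack{N\ge i\\N\equiv i\ (\mathrm{mod}\ 2)}}\frac iN\binom N{(N-i)/2}\sigma_k^{(N+i)/2}\,u_k^{-N}. \tag{A1}$$
Thus $w_k\succeq0$ and $b_k\succeq0$.

Fix $k$, and abbreviate $w=w_k$, $b=b_{k-1}$ and $x=x_k$. We have the identities
$$w^2=u_kw-\sigma_k,\qquad1+\sigma_{k-1}b^2=u_{k-1}b,\qquad u_{k-1}=u_k-r_kx .$$
They give
$$(w-\sigma_{k-1}b)(1-wb)=b\,[wu_{k-1}-\sigma_{k-1}-w^2]=r_kb\,(1-xw).$$
Since $F_k-1=x(w-\sigma_{k-1}b)/(1-xw)$, this proves (5). In particular, every $F_j\succeq0$.

Setting $x_1=\dots=x_{k-1}=0$ in (4) shows that the generating function of $P$ on $S_k$ is $(1-r)F_k\cdots F_K$. Let $\Phi_i$ be the coefficient of $x^i$ in it. Neither $w$ nor $F_{k+1},\dots,F_K$ involves $x$. The relation $(1-xw)F_k=1-xw_{k-1}$ therefore gives $\Phi_{i+1}\preceq w\Phi_i$. By iteration,
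$$\Phi_{i+a}\preceq w^a\Phi_i . \tag{A2}$$
For $k=K$ we have $w=r$, and (A2) is the assertion of Lemma 1.

Let $k<K$, and suppose first that $a$ is even. Compare (A1) for $i=a+1$ and $i=1$ term by term. The central binomial coefficient is the largest, so
$$w^{a+1}\preceq(a+1)\sigma_k^{a/2}w .$$
Put $H=F_k-1$. By (5), $wbH\preceq H$. Let $c_0>0$ be the constant term of $wb$, so that $c_0\preceq wb$. Then
$$c_0w^aH\preceq w^{a+1}bH\preceq(a+1)\sigma_k^{a/2}\,wbH\preceq(a+1)\sigma_k^{a/2}H .$$
For odd $a$, use $w(0)\,w^a\preceq w^{a+1}$ to reduce to the even case. Hence
$$w^aH\preceq C(a+1)\sigma_k^{a/2}H\qquad\text{for all }a\ge0 .$$

Multiply this by $(1-r)F_{k+1}\cdots F_K$ and extract the coefficient of $x^i$ for $i\ge1$. With (A2), the result is Lemma 1 for $n_k\ge1$.

If $n_k=0$, a service takes $n+e_k$ to $n$. Stationarity then gives $P(n+e_k)\le(1+r)P(n)$, which reduces this case to the previous one. ∎

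## Appendix B. Path Counting

We prove Lemma 2. Write $(d_k,\ell)=T(\Delta_k(x),\beta_ky)$. The vector $(\Delta_k(x),\beta_ky)$ never vanishes on the compact set $\Gamma_k$, so $T\le C|d|$. Define
$$v_0=\frac T\xi,\qquad v_j=Tr_j\xi\quad(1\le j<k),\qquad v_k=Tr_kx,\qquad v_j=d_j\quad(j>k).$$
These numbers satisfy
$$|v|=(1+r)T,\qquad v_1+\dots+v_{k-1}\le v_0,\qquad v_1+\dots+v_k-v_0=d_k .$$
Either $\xi=x$, or the middle relation is an equality. In both cases,
$$\prod_{j:\,v_j>0}\left(\frac{r_jT}{v_j}\right)^{v_j}=D\,x^{-d_k}y^{-\ell}. \tag{B1}$$

Round by setting $v_j'=\lceil v_j\rceil$ for $j\ge1$ and $v'_0=v'_1+\dots+v'_k-d_k$. Then $0\le v'_j-v_j\le K$ for every $j$. Let $N=|v'|$, and arrange $v_j'$ copies of each letter $j$ in uniformly random order.

We use Hoeffding's inequality for sampling without replacement [5, Section 6]. It states that the count of a given letter in a given prefix differs from its mean by at least $z$ with probability at most $2e^{-2z^2/N}$. The same holds for suffixes. By a union bound, there is an integer $L\le CN^{2/3}$ such that at least half of the arrangements have both of the following properties:

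1. In every prefix, the 0s outnumber the letters $1,\dots,k$ by at most $L$.
2. In every suffix, the letters $1,\dots,k-1$ outnumber the 0s by at most $L$.

To each such arrangement, prepend $L$ letters $k$ and append $L$ letters 0. Apply the resulting word to $n\in S_k$.

By property 1 and $d_k\ge0$, every service finds a client in the levels $1,\dots,k$. The total content of the levels $1,\dots,k-1$ is a reflected walk started at 0. By property 2, it is at most $L$ before the final block, so it is 0 at the end. The word therefore leads to $n+d$, and
$$M^{N+2L}(n,n+d)\ge\frac12\,\frac{N!}{\prod_jv'_j!}\;\frac{r_k^L\prod_jr_j^{v'_j}}{(1+r)^{N+2L}} .$$

By Stirling's formula, the logarithm of the right side differs from the logarithm of (B1) by $O(L+\ln(2+N))$. Stationarity gives $P(n+d)\ge P(n)M^{N+2L}(n,n+d)$, and Lemma 2 follows. ∎

## Appendix C. Optimization over the Arcs

Suppose that $\sigma>0$, $\beta\ge0$, $y\geq 0$ and $x=1/q\ge1$, with
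$$\sigma+\beta=r,\qquad\sigma x+\beta y+q=1+r.$$
The Cauchy–Schwarz inequality gives
$$\sigma\sqrt x+\beta\sqrt y+\sqrt q\le\sqrt{r(1+r-q)}+\sqrt q. \tag{C1}$$
Convexity of $z\ln z$ gives
$$(\sigma x-q)\ln x+\beta y\ln y\ge f(q):=q\ln q+(1+r-q)\ln\frac{1+r-q}r. \tag{C2}$$
On $0<q\le1$, differentiation shows that the right side of (C1) is increasing and that $f$ is strictly decreasing. At $q=r$ they equal $2\sqrt r$ and $J_0$ respectively. Taking $q=\sqrt\sigma$ in (C1) shows that $h(\sigma)\le2\sqrt r$ whenever $\sigma\le r^2$.

For $(x,y)\in\Gamma_k$, put
$$G=\theta_k(\sqrt x)+\beta_k\sqrt y,\qquad I=\Delta_k(x)\ln x+\beta_ky\ln y .$$
We show in three cases that $G\le\Lambda$ and $I\ge J$.

**Case 1: $\xi=x$ and $x\ge1/r$.** Here (C1) and (C2) apply with $\sigma=\sigma_k$ and $q\le r$. Hence $G\le2\sqrt r$ and $I\ge J_0$.

**Case 2: $\xi=x$ and $x<1/r$.** This forces $k<K$, because for $k=K$ the equation $rx+1/x=1+r$ gives $x=1/r$. We have $I=\varphi(\sigma_k,1/x)\ge J$.

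Further, $\sigma_k^{-1/4}\le\sqrt x<\sigma_k^{-1/2}$, and $\sigma_kz+1/z$ decreases on this interval. Since also $y\le y_k^*$, we get $G\le h(\sigma_k)$.

**Case 3: $\xi<x$.** Now $k\ge2$. With $\sigma=\sigma_{k-1}$, we have
$$r_kx+\beta_ky=1+r-2\sqrt\sigma,\qquad r_k+\beta_k=r-\sigma .$$
The value $\sigma^{-1/4}$ is at most $\sqrt x$, so it is admissible in the minimization defining $\theta_k(\sqrt x)$. By Cauchy–Schwarz,
$$G\le\sigma^{1/4}+\sigma^{3/4}+r_k\sqrt x+\beta_k\sqrt y\le h(\sigma).$$
By convexity,
$$I=r_kx\ln x+\beta_ky\ln y\ge\beta_{k-1}\,y^*_{k-1}\ln y^*_{k-1}.$$
The right side is the value of $I$ at the left endpoint of $\Gamma_{k-1}$. That point falls under Case 1 or Case 2, so $I\ge J$.

The bounds on $G$ prove $Z(\frac12)\le\Lambda$. For the second part of (8), consider $\theta_k(x^\alpha)+\beta_ky^\alpha$. At $\alpha=1$ it equals $1+r$, and its $\alpha$-derivative equals $I\ge J$. This derivative is jointly continuous on the compact set $[\frac12,1]\times\Gamma_k$, including where $y=0$. The first-order expansion at $\alpha=1$ is therefore uniform over $\Gamma_k$, which gives $Z(1-\varepsilon)\le1+r-\varepsilon J+o(\varepsilon)$. ∎
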